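# EXACT LOCALIZATION OF BREAKPOINTS IN EVOLUTIONARY WAVELET SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which jumps of an evolutionary wavelet spectrum can be dated with no error at all. The process is Gaussian, the wavelet is known and compactly supported, and there is one breakpoint away from the ends of the sample. Finitely many scales are active on each side, with unknown amplitudes bounded away from zero and infinity. We show that exact localization is possible if and only if an integer index, computed from the zeros of the wavelet filters, is positive. We also determine the minimax probability of missing the date up to constant factors, with or without weak additive noise. For Daubechies wavelets in their standard alignment, the index is positive exactly when every scale active before the break is coarser than every scale active after it. For noiseless Haar processes, the optimal error probability is then of order $T^{-1/2}$ or $T^{-3/2}$, and the criterion extends to infinitely many scales under a summability condition.

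## 1. Introduction

A change of fixed size in a time series can usually be located to within a bounded number of observations, and no better. The best estimators of its date $\tau$ satisfy

$$(1.1)\qquad \hat\tau-\tau=O_P(1),\qquad \liminf_{T\to\infty}\Pr(\hat\tau\ne\tau)>0,$$

where $T$ is the sample size; see Verzelen et al. (2023) for changes in the mean. The reason is that distant observations do not help to decide between two adjacent dates.

In this article, we examine (1.1) for the *locally stationary wavelet* (LSW) processes of Nason, von Sachs and Kroisandt (2000). Van Bellegem and von Sachs (2008) extended that model to discontinuous spectra, in order to cover concatenations of processes living at different scales. They also allowed scales to be inactive. The process may then be noninvertible, and they regularized their estimator for that reason. We show that this noninvertibility can reveal the exact date of a break.

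A simple case occurs in their simulation study, where a Haar process passes from scale $-3$ to scale $-1$. Let $\chi$ be a smooth function equal to one on $[-1/2,1/2]$ and to zero outside $[-1,1]$. For $n$ a small multiple of $T$, consider

$$(1.2)\qquad Y_s=\sum_{i\ge1}(-1)^i\chi(2i/n)X_{s-2i}.$$

The variance of $Y_s$ is bounded away from zero at every $s\neq\tau$, including $s=\tau\pm1$. At $s=\tau$, it is $O(T^{-3})$. Combined with a rough localization, this identifies $\tau$ with error probability of order $T^{-3/2}$, and that order is optimal. If the two scales occur in the opposite order, exact localization is impossible.

Earlier work on breakpoints of LSW processes gives approximate locations. Proposition 6 of Van Bellegem and von Sachs (2008) detects a fixed jump from segments much longer than $T^{1/2}\log^2T$ observations. Cho and Fryzlewicz (2012) locate well-separated breaks to within $O(T^{1/2}\log T)$, and Korkas and Fryzlewicz (2017) reduce this to a power of $\log T$. These two papers treat an unknown number of breaks, which we do not. See also Killick, Eckley and Jonathan (2013) and, for Fourier spectra, Casini and Perron (2021).

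Exact localization is known for panels of growing dimension [Bai (2010)] and for autoregressions leaving a unit root regime [Chong (2001)]. The closest result in spirit is that of Duan, Bai and Han (2023), who obtain it from a singular covariance matrix in large factor models. Here, the series is scalar and has bounded variance. We are not aware of an earlier criterion for exact localization in LSW processes, or of the optimal error probability.

Section 2 defines the model and the index of a breakpoint. Section 3 constructs an estimator and states matching upper and lower bounds. Section 4 evaluates them for Haar and Daubechies wavelets, and Section 5 returns to the example above.

The proofs are given in the appendices. Two classical ideas lie behind them. Zeros of a filter on the unit circle produce linear statistics of very small variance. This is the mechanism of Kolmogorov's interpolation theorem [Rozanov (1967)], and it is related to the fast estimation of moving average unit roots [Davis and Song (2011)]. Zeros off the circle determine the index of a Toeplitz operator [Böttcher and Silbermann (1999)]. Wavelet filters always vanish somewhere on the circle, often to high order. Our main task is to rank all the zeros on a common scale and to find the one that determines the error probability.

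## 2. Wavelet processes with a breakpoint

**2.1. The wavelet filters.** Let $\psi_{jk}(t)=\psi_{j,k-t}$, for $j=-1,-2,\ldots$ and $k\in\mathbb Z$, be a real, compactly supported, discrete nondecimated wavelet system with unit norms. We write

$$\psi_j(x)=\sum_{s=\alpha_j}^{\beta_j}\psi_{j,s}x^s,$$

where the two extreme coefficients are nonzero. The length $\mathcal L_j=\beta_j-\alpha_j+1\ge2$ increases strictly as the scale becomes coarser. The *standard alignment*, used by Van Bellegem and von Sachs (2008), is $\alpha_j=0$. We allow any alignment with $\alpha_j\le0\le\beta_j$.

Laurent polynomials act on sequences through $(xv)_k=v_{k-1}$. Thus $(\psi_jv)_k=\sum_t\psi_{jk}(t)v_t$. Vectors in $\mathbb R^T$ are extended by zero outside $\{0,\ldots,T-1\}$.

**2.2. The process.** We observe

$$(2.1)\qquad X_t=\sum_{j<0}\sum_{k\in\mathbb Z}w_{jk}\psi_{jk}(t)\xi_{jk}+\delta\nu_t,\qquad t=0,\ldots,T-1,$$

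where the $\xi_{jk}$ and $\nu_t$ are independent standard Gaussian variables. The noise level $\delta\geq0$ is known and may depend on $T$. The LSW model is the case $\delta=0$.

Fix $0<\underline c\le\bar c$ and $0<\eta<1/2$, and put $\mathcal T=[\eta T,(1-\eta)T]\cap\mathbb Z$. Let $\mathcal A$ and $\mathcal B$ be nonempty sets of scales. They are finite except in Section 4.2.

**Definition 1.** For $\tau\in\mathcal T$, let
$$I_\tau=\{(j,k):j\in\mathcal A,\ k<\tau\}\cup\{(j,k):j\in\mathcal B,\ k\ge\tau\}.$$
The class $\mathcal W_\tau$ consists of the arrays with $\underline c\le w_{jk}^2\le\bar c$ on $I_\tau$ and $w_{jk}=0$ elsewhere.

No regularity in $k$ is imposed. In particular, we may take $w_{jk}^2=S_j(k/T)$ for an evolutionary wavelet spectrum $S_j$ obeying these bounds. For $w\in\mathcal W_\tau$, the variance of $\sum_tv_tX_t$ lies between constant multiples of

$$(2.2)\qquad Q_\tau(v)=\sum_{(j,k)\in I_\tau}|(\psi_jv)_k|^2+\delta^2\|v\|_2^2 .$$

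As in Cho and Fryzlewicz (2012), the location $k$ in (2.1) runs over $\mathbb Z$. Restricting it to $0\le k<T$ alters only a bounded number of observations at the ends of the sample. These can be discarded without affecting our upper bounds. Unless stated otherwise, the lower bounds refer to (2.1).

Throughout, $c$, $C$, $T_0$ and $\delta_0$ are positive constants depending only on the filters, $\mathcal A$, $\mathcal B$, $\underline c$, $\bar c$ and $\eta$. The symbol $\asymp$ means equality up to such constants. *All statements assume $T\ge T_0$ and $0\le\delta\le\delta_0$*, where $\delta_0\le1$.

**2.3. The index of the breakpoint.** The wavelets of the two regimes overlap on

$$d=\max_{j\in\mathcal B}\beta_j-\min_{j\in\mathcal A}\alpha_j$$

observations. Let $g_{\mathcal A}$ be the greatest common divisor of the $\psi_j$, $j\in\mathcal A$, normalized to be a monic polynomial with $g_{\mathcal A}(0)\neq0$. Define $g_{\mathcal B}$ in the same way.

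**Definition 2.** Let $R$ be the monic polynomial whose zeros are:

- the zeros of $g_{\mathcal A}$ inside the unit circle, with their multiplicities;
- the zeros of $g_{\mathcal B}$ outside the unit circle, with their multiplicities;
- the zeros of $g_{\mathcal A}$ or $g_{\mathcal B}$ on the circle, each with the larger of its two multiplicities.

The *index* of the breakpoint is $\kappa=\deg R-d$.

If a scale $j$ is active on both sides, then $R$ divides $\psi_j$, so $\deg R\le\mathcal L_j-1\le d$. Hence $\kappa>0$ requires $\mathcal A\cap\mathcal B=\varnothing$.

To a zero $\zeta$ of $R$ with multiplicity $m$, we attach $m$ rates, indexed by $r=0,\ldots,m-1$:

$$(2.3)\qquad \rho_{\zeta,r}=\begin{cases}|\zeta|^{\tau}\,T^{2r+1-m}+\delta,&|\zeta|<1,\\[2pt] T^{-(m-r-1/2)}+\delta^{(m-r-1/2)/m},&|\zeta|=1,\\[2pt] |\zeta|^{-(T-\tau)}\,T^{2r+1-m}+\delta,&|\zeta|>1.\end{cases}$$

**Definition 3.** If $\kappa>0$, then $\varepsilon_T(\tau)$ is the $(d+1)$th smallest of the $\deg R$ numbers (2.3), counted with repetition. If $\kappa\le0$, then $\varepsilon_T(\tau)=1$.

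The idea is as follows. Each pair $(\zeta,r)$ gives a weight sequence, close to $t^r\zeta^{-t}$ near the break, that is annihilated by the filters of one regime. Cutting it off inside the sample costs a standard deviation $\rho_{\zeta,r}$. Joining weights from the two sides imposes $d$ linear constraints, so $d+1$ sequences are needed.

## 3. The probability of missing the breakpoint

**3.1. Linear statistics with small variance.** Our first result generalizes (1.2).

**Proposition 1.** *Suppose $\kappa>0$. For every $s\in\mathcal T$, there is a vector $v^s\in\mathbb R^T$, not depending on the amplitudes, such that*

$$Q_s(v^s)\le C\varepsilon_T(s)^2,\qquad \max_{j\in\mathcal A}|(\psi_jv^s)_s|\ge c,\qquad \max_{j\in\mathcal B}|(\psi_jv^s)_{s-1}|\ge c .$$

The construction, given in Appendix B.2, amounts to solving $d+1$ linear equations. Put $Y_s=\sum_tv^s_tX_t$. If $s<\tau$, the scales of $\mathcal A$ are active at location $s$. If $s>\tau$, those of $\mathcal B$ are active at $s-1$. Therefore, for $w\in\mathcal W_\tau$,

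$$(3.1)\qquad \operatorname{Var}Y_\tau\le C\varepsilon_T(\tau)^2,\qquad \operatorname{Var}Y_s\ge c\quad\text{for }s\ne\tau .$$

The next result shows that the construction cannot be improved.

**Proposition 2.** *For any value of $\kappa$, and for all $\tau\in\mathcal T$, $v\in\mathbb R^T$, $j\in\mathcal A\cup\mathcal B$ and $k\in\{\tau-1,\tau\}$,*

$$|(\psi_jv)_k|^2\le C\varepsilon_T(\tau)^{-2}Q_\tau(v).$$

**3.2. The estimator and its optimality.** Suppose $\kappa>0$. Some of the many $Y_s$ far from $\tau$ may be small by chance, so we combine them with a rough contrast.

Let $j^*$ be the coarsest scale in $\mathcal A\cup\mathcal B$, and let $\gamma$ be the product of the extreme coefficients of $\psi_{j^*}$. Define

$$U_k=\pm\big(\gamma^{-1}X_{k-\alpha_{j^*}}X_{k-\beta_{j^*}}-\underline c/2\big),\qquad D_s=\sum_{k\in\mathcal T,\,k<s}U_k,$$

with the plus sign if $j^*\in\mathcal B$ and the minus sign if $j^*\in\mathcal A$. For a sufficiently small constant $\lambda>0$, our estimator is

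$$(3.2)\qquad \hat\tau=\arg\min_{s\in\mathcal T}\,|Y_s|\exp(\lambda D_s).$$

**Theorem 1.** *Consider model (2.1) with finite $\mathcal A$ and $\mathcal B$, $T\geq T_0$ and $\delta\le\delta_0$.*

*(i) If $\kappa>0$, then for all $\tau\in\mathcal T$ and $w\in\mathcal W_\tau$,*
$$\Pr\nolimits_w(\hat\tau\ne\tau)\le C\varepsilon_T(\tau).$$

*(ii) Let $\tau,\tau+1\in\mathcal T$, and let $w\in\mathcal W_\tau$ and $\tilde w\in\mathcal W_{\tau+1}$ agree at all locations $k\ne\tau$. For any value of $\kappa$, every estimator $\check\tau$ satisfies*
$$\Pr\nolimits_w(\check\tau\ne\tau)+\Pr\nolimits_{\tilde w}(\check\tau\ne\tau+1)\ge c\,\varepsilon_T(\tau).$$

The minimax probability of missing the date is thus of order $\varepsilon_T(\tau)$, locally at every $\tau$. Knowledge of the amplitudes would not improve this order. When $\delta=0$, exact localization with probability tending to one is possible if and only if $\kappa>0$.

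**Remark 1.** The proof of (i) also covers the case where $\delta\nu$ is replaced by any centered Gaussian vector, independent of the $\xi_{jk}$ with $(j,k)\in I_\tau$, whose covariance matrix is at most $\delta^2I$. The inactive scales therefore need not vanish. Since $\|\psi_j\|_1^2\le\mathcal L_j$, it suffices, in the absence of other noise, that
$$\sum_j\mathcal L_j\sup_{k:(j,k)\notin I_\tau}w_{jk}^2\le\delta^2.$$
By (ii), white noise of fixed level $\delta>0$ restores the second relation in (1.1). When $\kappa>0$, the error probability then levels off at a positive power of $\delta$.

**3.3. Unknown active scales.** The estimator (3.2) uses $\mathcal A$ and $\mathcal B$. Estimating them costs only an exponentially small term.

**Proposition 3.** *Suppose $\mathcal A,\mathcal B\subset\{-J,\ldots,-1\}$, with $J$ fixed and known. There is an estimator, not depending on $\mathcal A$ or $\mathcal B$, whose error probability on $\mathcal W_\tau$ is at most $C\varepsilon_T(\tau)+Ce^{-cT}$ for all $\tau\in\mathcal T$. The constants may depend on $J$.*

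## 4. Haar and Daubechies wavelets

**4.1. The criterion and the rates.** Consider a Daubechies wavelet with $N$ vanishing moments and filter length $2N$, of any phase [Daubechies (1992)]. The Haar wavelet is the case $N=1$. Let $-a=\max\mathcal A$ be the finest scale before the break, and let $-b=\min\mathcal B$ be the coarsest scale after it.

**Corollary 1.** *In the standard alignment, $\kappa>0$ if and only if $a>b$. For Haar wavelets,*

$$\varepsilon_T(\tau)\asymp\begin{cases}1,&a\le b,\\ T^{-1/2}+\delta^{1/2},&a=b+1,\\ T^{-3/2}+\delta^{3/4},&a\ge b+2.\end{cases}$$

**Corollary 2.** *Let $N\ge2$, $\delta=0$, $\mathcal A=\{-a\}$ and $\mathcal B=\{-b\}$, with $a>b$ and the standard alignment.*

*(i) If $a=b+1$, then $\varepsilon_T(\tau)\asymp T^{-\theta}$, where*
$$\theta=2N+\frac12-\Big\lceil\frac{(N+1)2^{b-1}-N+1}{2^b-1}\Big\rceil .$$

*(ii) If $a=b+2$, $N=2$ and $b\ge2$, then $\varepsilon_T(\tau)\asymp T^{-7/2}$.*

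*(iii) In all other cases, $e^{-CT}\le\varepsilon_T(\tau)\le e^{-cT}$.*

**Remark 2.** The favorable direction depends on the alignment. It is reversed under the convention $\psi_{j,t-k}$ of Cho and Fryzlewicz (2012). No alignment removes the phenomenon, however. For two distinct scales $j$ and $l$, the counts in Appendix B.6 give

$$\kappa(\{j\}\to\{l\})+\kappa(\{l\}\to\{j\})=N\,|2^{-j}-2^{-l}|>0$$

in every alignment. At least one of the two transitions can thus be located exactly when $\delta=0$. For centered Haar wavelets, with $\alpha_j=-2^{-j-1}$, the two indices are equal and both transitions can.

For Haar wavelets, the obstruction in the case $a\le b$ is local.

**Proposition 4.** *Consider Haar wavelets in the standard alignment, with $a\le b$. There is a constant $K$ such that the bound of Theorem 1(ii) holds for any two arrays that give finite variances, agree for $k\ne\tau$, and satisfy the conditions of $\mathcal W_\tau$ and $\mathcal W_{\tau+1}$, respectively, for $|k-\tau|\le K$.*

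Neither other breakpoints nor the convention at the ends of the sample can therefore help.

**4.2. Infinitely many scales.** Now let $\mathcal A$ and $\mathcal B$ be arbitrary nonempty sets. Fix a summable sequence $s_j>0$, and replace the bounds in Definition 1 by $\underline c\,s_j\le w_{jk}^2\le\bar c\,s_j$. Assume that

$$(4.1)\qquad \sum_{j\in\mathcal A\triangle\mathcal B}\mathcal L_j^2s_j<\infty .$$

A spectrum $S_j$ that switches on or off has total variation at least $\underline c\,s_j$. Hence (4.1) follows from condition (2.4) in the definition of Van Bellegem and von Sachs (2008).

**Theorem 2.** *Consider Haar wavelets in the standard alignment, with $\delta=0$ and (4.1). If every scale of $\mathcal A$ is strictly coarser than every scale of $\mathcal B$, then*

$$\inf_{\check\tau}\ \sup_{\tau\in\mathcal T}\ \sup_{w\in\mathcal W_\tau}\Pr\nolimits_w(\check\tau\ne\tau)\longrightarrow0 .$$

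*Otherwise, this quantity stays bounded away from zero.*

## 5. Example

The Haar spectrum in Section 5 of Van Bellegem and von Sachs (2008) has four breakpoints, and its nonzero values lie in $[1/2,3/2]$. Take its right-continuous version, with $w_{jk}^2=S_j(k/T)$ and $\delta=0$. Suppose that each break is to be dated within a fixed small neighborhood in rescaled time.

| Rescaled time | $\mathcal A$ | $\mathcal B$ | $\kappa$ | Optimal error probability |
|---|---|---|---|---|
| $0.25$ | $\{-3\}$ | $\{-1\}$ | $6$ | $O(T^{-3/2})$ |
| $0.375$ | $\{-1\}$ | $\{-1,-4\}$ | $-14$ | bounded away from zero |
| $0.575$ | $\{-1,-4\}$ | $\{-4\}$ | $0$ | bounded away from zero |
| $0.75$ | $\{-4\}$ | $\{-1,-4\}$ | $0$ | bounded away from zero |

The first line follows from Theorem 1(i), applied to the observations with $t<0.35T$. The others follow from Proposition 4 and hold for estimators using the whole sample. The jumps of $S_{-1}$ at $0.25$ and $0.575$ have the same size, yet only the first can be dated exactly.

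## APPENDIX A: PROPERTIES OF LINEAR RECURRENCES

We use one standard fact repeatedly. Let $g$ be a polynomial of degree $p$ with $g(0)\ne0$. The space $\ker g$ of complex sequences $u$ with $gu=0$ has the basis $t^r\zeta^{-t}$, where $\zeta$ is a zero of $g$ and $r$ is less than its multiplicity $m$. Restriction to any $p$ consecutive integers is a bijection from $\ker g$ onto $\mathbb C^p$.

For $|\zeta|\le1$, we use the modified sequences

$$(\mathrm A.1)\qquad \phi_{\zeta,r}(t)=\begin{cases}t^r(1+t/n)^{m-1-r}\zeta^{-t},&|\zeta|<1,\\ t^r\zeta^{-t},&|\zeta|=1.\end{cases}$$

For each $\zeta$, they span the same space as the $t^r\zeta^{-t}$, $r<m$, and they converge pointwise to them as $n\to\infty$.

**Lemma A.1.** *Fix $g$ and $K$, and let $n$ be large and $\delta$ small. Suppose that $v_t=0$ for $t<-n$ and that*

$$\sum_{k<0}|(gv)_k|^2+\delta^2\sum_{t<0}|v_t|^2\le1 .$$

*Then there is $u=\sum_{|\zeta|\le1}\sum_rc_{\zeta,r}\phi_{\zeta,r}\in\ker g$ such that $|v_t-u_t|\le C$ for $-K\le t<0$, and*

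$$|c_{\zeta,r}|\le\begin{cases}C\min(|\zeta|^{-n}n^{m-1-2r},\ \delta^{-1}),&|\zeta|<1,\\ C\min(n,\ \delta^{-1/m})^{m-r-1/2},&|\zeta|=1.\end{cases}$$

*Proof.* If $p=0$, take $u=0$. Otherwise, let $\bar u\in\ker g$ agree with $v$ on $[-p,-1]$, and put $y=gv$. Running the recurrence backward gives $v-\bar u=O(1)$ on $[-K,-1]$.

By partial fractions, the $i$th Taylor coefficient of $1/g$ is $\sum_\zeta p_\zeta(i)\zeta^{-i}$, with $\deg p_\zeta<m$. The sequence equal to $v$ for $t<0$ and to $\bar u$ for $t\ge0$ is mapped by $g$ to $y\mathbb 1_{k<0}$. Hence

$$(\mathrm A.2)\qquad \bar u_t=\sum_\zeta\zeta^{-t}\sum_{k=-n}^{-1}y_k\zeta^kp_\zeta(t-k)$$

for $t\ge0$. Both sides belong to $\ker g$, so the identity holds for all $t$.

*Zeros outside the circle.* The polynomial multiplying $\zeta^{-t}$ in (A.2) has bounded coefficients, because $|y_k|\le1$ and $\zeta^k$ decays geometrically. We define $u$ by removing these components from $\bar u$. Then $v-u=O(1)$ on $[-K,-1]$.

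*Zeros inside the circle.* Substitute $k=-n+i$ and sum over $i\ge0$. The polynomial multiplying $\zeta^{-t}$ is then a combination of the $(t+n)^l$, $l<m$, with coefficients $O(|\zeta|^{-n})$. By the binomial theorem,

$$(t+n)^l=\sum_{r=0}^{m-1-l}\binom{m-1-l}{r}(-1)^rn^{l-r}\,t^r(1+t/n)^{m-1-r}.$$

Since $l\le m-1-r$ in each term, $c_{\zeta,r}=O(|\zeta|^{-n}n^{m-1-2r})$. Moreover, $|\bar u_t|\le1/\delta$ on $[-p,-1]$, so all coefficients of $\bar u$ are $O(1/\delta)$.

*Zeros on the circle.* Put $f=g/(1-x/\zeta)^m$ and $z_t=\zeta^t(fv)_t$. Write $(f\bar u)_t=\pi(t)\zeta^{-t}$, where $\pi$ is a polynomial of degree less than $m$. Then $z=\pi$ on $[-m,-1]$, and the $m$th backward difference of $z$ is $\zeta^ty_t$. Summing $m$ times and using the Cauchy–Schwarz inequality, we get

$$|z_t-\pi(t)|\le C|t|^{m-1}\sum_{t\le k<0}|y_k|\le C|t|^{m-1/2},\qquad t<0 .$$

Let $L=\lceil\min(n,\delta^{-1/m})\rceil$. On $[-2L,-L)$, the sequence $z$ vanishes if $L=n$. Otherwise, its $\ell^2$ norm there is at most $C/\delta\le CL^m$. In both cases, the $\ell^2$ norm of $\pi$ on this interval is $O(L^m)$.

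After rescaling by $L$, equivalence of norms on polynomials shows that the coefficient of $t^r$ in $\pi$ is $O(L^{m-r-1/2})$. Since $f(\zeta)\ne0$, the operator $f$ acts on the $t^r\zeta^{-t}$ by an invertible triangular matrix. Thus $c_{\zeta,r}$ is a fixed linear combination of the coefficients of $\pi$ of order at least $r$, and the bound follows. $\square$

## APPENDIX B: PROOFS

### B.1. Preliminary results

In Appendices B.1–B.3, we measure locations $k$ from the breakpoint. We also translate time, and multiply all filters by the same power of $x$, so that $\min_{\mathcal A}\alpha_j=0$ and $\max_{\mathcal B}\beta_j=d$. The sample becomes $[-n_-,n_+]$, where $n_-=\tau+O(1)$ and $n_+=T-\tau+O(1)$. We write $\varepsilon=\varepsilon_T(\tau)$ and note that $\varepsilon\le2$.

Put $\tilde g_{\mathcal B}=x^{d-\deg g_{\mathcal B}}g_{\mathcal B}$. Over $\mathbb R[x]$, each $\psi_j$ with $j\in\mathcal A$ is a multiple of $g_{\mathcal A}$. By Bézout's identity, $g_{\mathcal A}$ is in turn a combination of these filters. The same holds over $\mathbb R[1/x]$ for $\tilde g_{\mathcal B}$ and the filters of $\mathcal B$. Consequently, for every $s$,

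$$(\mathrm B.1)\qquad Q_s(v)\asymp\sum_{k<s}|(g_{\mathcal A}v)_k|^2+\sum_{k\ge s}|(\tilde g_{\mathcal B}v)_k|^2+\delta^2\|v\|_2^2 .$$

For $s=0$, the first sum involves only the $v_t$ with $t<0$, and the second only those with $t\ge-d$. If both vanish and $v$ has finite support, then $v=0$. Hence $Q_s$ is positive definite.

For each zero $\zeta$ of $R$, with multiplicity $m$, define $\phi_{\zeta,r}$ by (A.1) with $n=n_-$ if $|\zeta|\le1$. If $|\zeta|>1$, put $\phi_{\zeta,r}(t)=t^r(1-t/n_+)^{m-1-r}\zeta^{-t}$.

Order the pairs $i=(\zeta,r)$ by increasing $\rho_i$, and let $E_p$ consist of the first $p$ pairs. The rates increase with $r$. Hence the sequences $t^r\zeta^{-t}$, $(\zeta,r)\in E_p$, form a basis of the kernel of a complex polynomial of degree $p$. They are the pointwise limits of the $\phi_i$, and there are only finitely many possible sets $E_p$. For any fixed block $\Lambda$ of $p$ consecutive integers, we therefore have

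$$(\mathrm B.2)\qquad \max_{t\in\Lambda}\Big|\sum_{i\in E_p}c_i\phi_i(t)\Big|\asymp\max_{i\in E_p}|c_i| .$$

### B.2. Proof of Proposition 1

Take $s$ as the origin. Call $(\zeta,r)$ a *left* pair if $|\zeta|\le1$ and $\zeta$ has multiplicity $m$ in $g_{\mathcal A}$. Otherwise, call it a *right* pair; then $|\zeta|\geq1$ and $\zeta$ has multiplicity $m$ in $g_{\mathcal B}$.

We first truncate the $\phi_i$. If $|\zeta|\ne1$, let $\tilde\phi_i$ be the restriction of $\phi_i$ to the sample. If $|\zeta|=1$, let $\tilde\phi_i(t)=\phi_i(t)\chi(t/L)$, with $L=\min(n_-,n_+,\delta^{-1/m})$ and $\chi$ as in (1.2). For large $T_0$ and small $\delta_0$, we have $\tilde\phi_i=\phi_i$ on any prescribed neighborhood of the origin.

We claim that, for a left pair,

$$(\mathrm B.3)\qquad \sum_{k<0}|(g_{\mathcal A}\tilde\phi_i)_k|^2+\delta^2\sum_{t<0}|\tilde\phi_i(t)|^2\le C\rho_i^2 .$$

If $|\zeta|<1$, only a bounded number of terms near $k=-n_-$ contribute to the first sum. There, $\phi_i=O(|\zeta|^{n_-}n_-^{2r+1-m})$. The sum over $t$ is bounded, so (B.3) holds.

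If $|\zeta|=1$, then $(1-x/\zeta)^m\tilde\phi_i$ equals $\zeta^{-t}$ times the $m$th difference of $t^r\chi(t/L)$. It is $O(L^{r-m})$ and is supported on $O(L)$ points. The first sum is thus $O(L^{2r+1-2m})$. The second term is $O(\delta^2L^{2r+1})$, which has at most the same order. This proves (B.3).

By symmetry, right pairs satisfy (B.3) with $\tilde g_{\mathcal B}$, $k\ge0$ and $t\ge-d$.

By (B.2), there are bounded coefficients $c_i$ such that $h=\sum_{i\in E_{d+1}}c_i\tilde\phi_i$ vanishes on $[-d,-1]$ and has $h_0=1$. The last condition gives $\max|c_i|\ge c$. Applying (B.2) to the block $[-d-1,-1]$ then gives $|h_{-d-1}|\ge c$.

Write $h=u^--u^+$, where $u^-$ collects the left pairs and $-u^+$ the right pairs. Since $u^-=u^+$ on $[-d,-1]$, we may define

$$v_t=u^-_t\quad(t<0),\qquad v_t=u^+_t\quad(t\ge-d).$$

By (B.1) and (B.3), $Q_0(v)\le C\varepsilon^2$.

Choose $j\in\mathcal A$ with $\psi_{j,0}\ne0$ and $l\in\mathcal B$ with $\psi_{l,d}\ne0$. Near the origin, $\psi_ju^-=0$ and $\psi_lu^+=0$. Hence

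$$(\psi_jv)_0=-\psi_{j,0}\,h_0,\qquad(\psi_lv)_{-1}=\psi_{l,d}\,h_{-d-1}.$$

Multiply $v$ by a complex number of modulus one so that the real part of each of these two numbers has absolute value at least $2^{-1/2}$ times its modulus. The filters are real, so the real part of $v$ has all the required properties. $\square$

### B.3. Proof of Proposition 2

Suppose $Q_0(v)\le1$, and let $K$ be a large constant. By (B.1) and Lemma A.1, there is $u^-\in\ker g_{\mathcal A}$ with $v-u^-=O(1)$ on $[-K,-1]$.

Next apply the lemma to the reflected sequence $v_{-t}$ and the reversed polynomial of $g_{\mathcal B}$. This gives $u^+\in\ker g_{\mathcal B}$, involving only zeros with $|\zeta|\ge1$, such that $v-u^+=O(1)$ on $[1,K]$. Since $(\tilde g_{\mathcal B}v)_k=O(1)$ for $k\ge0$, the recurrence extends this bound to $[-d,K]$.

Put $h=u^--u^+$. Then $h=O(1)$ on $[-d,-1]$, and

$$h=\sum_ic_i\phi_i,\qquad|c_i|\le C/\rho_i .$$

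For a zero on the circle, we have used that its multiplicities in $g_{\mathcal A}$ and $g_{\mathcal B}$ are at most $m$, and that the rate (2.3) decreases with $m$.

Let $p=\min(d,\deg R)$. Every $i\notin E_p$ has $\rho_i\ge\varepsilon$, and so $c_i=O(1/\varepsilon)$. It follows that $\sum_{i\in E_p}c_i\phi_i=O(1/\varepsilon)$ on $[-p,-1]$. By (B.2), the remaining coefficients are also $O(1/\varepsilon)$.

Thus $h=O(1/\varepsilon)$ on $[-K,K]$, and the same is true of both $v-u^-$ and $v-u^+$. Each filter of $\mathcal A$ annihilates $u^-$, and each filter of $\mathcal B$ annihilates $u^+$. Therefore $(\psi_jv)_k=O(1/\varepsilon)$ for $j\in\mathcal A\cup\mathcal B$ and $k\in\{-1,0\}$. $\square$

### B.4. Proof of Theorem 1

We need a small ball estimate that makes no assumption on the dependence between the $Y_s$ and the contrast.

**Lemma B.1.** *Let $Z$ be a standard Gaussian vector and $V=Z'MZ+\mu$, with $M$ symmetric. Suppose that, for some $n\ge1$,*
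$$\|M\|_{\rm spec}\le C_0,\qquad\operatorname{rank}M\le C_0n,\qquad\mathrm EV\ge n/C_0-C_0.$$
*Fix $\lambda>0$ sufficiently small in terms of $C_0$. There are constants $c,C$, depending only on $C_0$ and $\lambda$, such that, for all vectors $p$ and $q\ne0$,*

$$\Pr\big(|q'Z|\le|p'Z|e^{-\lambda V}\big)\le C\,\frac{\|p\|_2}{\|q\|_2}\,e^{-cn}.$$

*Proof.* Diagonalizing $M$ gives

$$(\mathrm B.4)\qquad\log\mathrm Ee^{\theta(V-\mathrm EV)}\le2\theta^2\operatorname{tr}M^2,\qquad|\theta|\le1/(4C_0).$$

Hence $\mathrm Ee^{-2\lambda V}\le Ce^{-2cn}$ for small $\lambda$.

We may assume $\|q\|_2=1$. Write $Z=Gq+Z_\perp$, where $G=q'Z$ is independent of $Z_\perp$, and put $V_\perp=Z_\perp'MZ_\perp+\mu$. Since $|\mathrm EV-\mathrm EV_\perp|\le C_0$, the same exponential bound holds for $V_\perp$.

If the event of the lemma occurs with $|G|>1$, then $|p'Z|e^{-\lambda V}>1$. By the Markov and Cauchy–Schwarz inequalities, this has probability at most $C\|p\|_2e^{-cn}$.

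If it occurs with $|G|\le1$, then

$$|G|\le F:=(\|p\|_2+|p'Z_\perp|)\exp\{\lambda(C_0+2|q'MZ_\perp|)\}\,e^{-\lambda V_\perp}.$$

The variable $F$ is independent of $G$, so $\Pr(|G|\le F)\le\mathrm EF$. Hölder's inequality with exponents $4,4,2$ gives $\mathrm EF\le C\|p\|_2e^{-cn}$. $\square$

*Proof of (i).* Among the wavelets at scales in $\mathcal A\cup\mathcal B$, only $\psi_{j^*k}$ is nonzero at both $k-\alpha_{j^*}$ and $k-\beta_{j^*}$. Thus

$$\mathrm E\,X_{k-\alpha_{j^*}}X_{k-\beta_{j^*}}=\gamma w_{j^*k}^2,$$

with an additional $O(\delta^2)$ in the setting of Remark 1. The sets $\mathcal A$ and $\mathcal B$ are disjoint. Hence $\mathrm EU_k\ge\underline c/4$ for $k\ge\tau$, and $\mathrm EU_k\le-\underline c/4$ for $k<\tau$. It follows that $\mathrm E(D_s-D_\tau)\ge\underline c\,|s-\tau|/4$.

Write the observations as $\Sigma^{1/2}Z$. By (2.2), $\|\Sigma\|_{\rm spec}\le C$. Up to an additive constant, $D_s-D_\tau$ is therefore a quadratic form in $Z$ with bounded spectral norm and rank at most $2|s-\tau|$. Lemma B.1 and (3.1) give

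$$\Pr(\hat\tau\ne\tau)\le\sum_{s\ne\tau}\Pr\big(|Y_s|\le|Y_\tau|e^{-\lambda(D_s-D_\tau)}\big)\le C\varepsilon_T(\tau)\sum_{s\ne\tau}e^{-c|s-\tau|}\le C\varepsilon_T(\tau).$$

*Proof of (ii).* Let $\Sigma$ and $\tilde\Sigma$ be the two covariance matrices, and let $\lambda_i$ be the eigenvalues of $\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}$. They have three properties.

First, at most $|\mathcal A\cup\mathcal B|$ of them differ from one, because this number bounds the rank of $\tilde\Sigma-\Sigma$.

Second, they all lie in $[c\varepsilon^2,C\varepsilon^{-2}]$. This follows from Proposition 2, applied at $\tau$ and at $\tau+1$, since $\varepsilon_T(\tau+1)\asymp\varepsilon$.

Third, at most one exceeds $C$ and at most one is below $c$. Indeed, in the coordinates of Appendix B.1, (B.1) gives $Q_1\le CQ_0$ on the subspace $(g_{\mathcal A}v)_0=0$. It also gives $Q_0\le CQ_1$ on the subspace $(\tilde g_{\mathcal B}v)_0=0$. The claim follows from the minimax principle for eigenvalues.

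After a linear change of variables, and omitting coordinates with identical laws, the two distributions are $\bigotimes_i\mathcal N(0,1)$ and $\bigotimes_i\mathcal N(0,\lambda_i)$ in bounded dimension. Call their densities $f$ and $\tilde f$. On the box $|x_i|\le\min(1,\lambda_i^{1/2})$, we have $f\ge c$ and $\tilde f\ge c\prod_i\lambda_i^{-1/2}$. The sum of the two error probabilities is therefore at least

$$(\mathrm B.5)\qquad\int\min(f,\tilde f)\ge c\min\Big(\prod_{\lambda_i<1}\lambda_i^{1/2},\ \prod_{\lambda_i>1}\lambda_i^{-1/2}\Big)\ge c\,\varepsilon .\qquad\square$$

### B.5. Proof of Proposition 3

Let $n=[\eta T/2]$ and $\hat c_l=n^{-1}\sum_{t=0}^{n-1}X_tX_{t+\mathcal L_l-1}$ for $-J\le l\le-1$. With $\Psi_j$ the autocorrelation wavelets,

$$\mathrm E\hat c_l=\sum_{j=-J}^{-1}\bar S_j\Psi_j(\mathcal L_l-1)+O(T^{-1}),\qquad\bar S_j=n^{-1}\sum_{k=0}^{n-1}w_{jk}^2 .$$

Here $\bar S_j\ge\underline c$ for $j\in\mathcal A$, and $\bar S_j=0$ otherwise. The matrix $(\Psi_j(\mathcal L_l-1))$ is triangular with nonzero diagonal. Apply its inverse to $(\hat c_l)$ and keep the scales whose value exceeds $\underline c/2$.

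Each $n\hat c_l$ is a Gaussian quadratic form with bounded spectral norm and rank at most $2n$. By (B.4) and Chernoff's bound, this procedure recovers $\mathcal A$ except with probability $Ce^{-cT}$. The end of the sample recovers $\mathcal B$ in the same way.

Use (3.2) with the estimated sets if their index is positive, and any date otherwise. When both sets are correct and $\kappa>0$, this estimator equals $\hat\tau$. When $\kappa\le0$, the asserted bound is trivial. $\square$

### B.6. Proofs of Corollaries 1 and 2

The Daubechies low-pass filter is $H(x)=(1+x)^NF(x)$, where $F$ has degree $N-1$ and no zeros at the origin or on the unit circle. Let $p$ of its zeros lie inside the circle. With $G(x)=\pm x^{2N-1}H(-1/x)$ and $M=2^{a-1}$,

$$\psi_{-a}(x)=G(x^M)\prod_{l=0}^{a-2}H(x^{2^l}).$$

This polynomial has $(N-1)M-p$ zeros inside the circle and $(N-1)(M-1)+p$ outside. Its zeros on the circle are those of

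$$(\mathrm B.6)\qquad(1-x^M)^{2N}/(1-x)^N,$$

which has degree $N(2^a-1)$. All three counts are nondecreasing in $a$, and each polynomial (B.6) divides the next. In the standard alignment, $d=\deg\psi_{-b}=(2N-1)(2^b-1)$.

*Corollary 1.* If $a>b$, then (B.6) divides $g_{\mathcal A}$, and so $\deg R\ge N(2^{b+1}-1)>d$. If $a\le b$, then $R$ has no more zeros than $\psi_{-b}$ in each of the three regions, and so $\deg R\le d$.

For Haar wavelets with $a>b$, the polynomial $R$ is proportional to (B.6). In increasing order, the rates are

- $T^{-3/2}+\delta^{3/4}$, repeated $M-1$ times;
- $T^{-1/2}+\delta^{1/2}$, once;
- $T^{-1/2}+\delta^{1/4}$, repeated $M-1$ times.

The rank $d+1=2^b$ equals $M$ if $a=b+1$, and is at most $M-1$ if $a\ge b+2$.

*Corollary 2.* The polynomial $R$ has $(N-1)(2^{a-1}+2^{b-1}-1)$ zeros off the circle. Their rates are exponential and come first. They are followed by $T^{-(2N-r-1/2)}$, repeated $M-1$ times for each $r=0,\ldots,N-1$ and $M$ times for $r=N$. The number of polynomial rates needed to reach rank $d+1$ is

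$$q=(3N-1)2^{b-1}-(N-1)2^{a-1}-N+1 ,$$

and $\varepsilon_T(\tau)$ is exponential exactly when $q\le0$.

If $a=b+1$, then $q=(N+1)2^{b-1}-N+1$ lies between $2$ and $(N+1)(M-1)$. The relevant rate has $r+1=\lceil q/(M-1)\rceil$, which gives (i).

If $a=b+2$, then $q=(3-N)2^{b-1}-N+1$. This is positive only for $N=2$ and $b\ge2$. In that case $q\le M-1$, so $r=0$, which gives (ii).

If $a\ge b+3$, then $q\le(7-5N)2^{b-1}-N+1<0$. $\square$

### B.7. Proof of Proposition 4

All zeros of the Haar filters lie on the circle. Hence $R$ is the least common multiple of $g_{\mathcal A}$ and $g_{\mathcal B}$, and $\deg R\le d$.

Take $\tau$ as the origin, and suppose that the terms $|(\psi_jv)_k|^2$ of $Q_0(v)$ with $|k|\le K$ sum to at most one. Let $u^-\in\ker g_{\mathcal A}$ agree with $v$ on $[-\deg g_{\mathcal A},-1]$. Let $u^+\in\ker g_{\mathcal B}$ agree with $v$ on $[1,\deg g_{\mathcal B}]$.

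Fix a large $K'$, and then take $K$ large enough. The Bézout identities and the recurrences give $v-u^-=O(1)$ on $[-K',-1]$ and $v-u^+=O(1)$ on $[-d,K']$. The sequence $u^--u^+\in\ker R$ is then bounded on $d\ge\deg R$ consecutive points, and hence on $[-K',K']$. As in Appendix B.3, $(\psi_jv)_k=O(1)$ for $j\in\mathcal A\cup\mathcal B$ and $k\in\{-1,0\}$.

Applying this at $\tau$ and at $\tau+1$, with $K$ increased by one, gives $c\Sigma\le\tilde\Sigma\le C\Sigma$. The two matrices have the same range, and their difference has bounded rank. The result follows from (B.5) on that range. $\square$

### B.8. Proof of Theorem 2

Constants may now depend on $(s_j)$. For Haar wavelets and $j\le l$, we have $\psi_j=P_{jl}\psi_l$, where

$$(\mathrm B.7)\qquad P_{jl}(x)=2^{(j-l)/2}\Big(\sum_{0\le i<2^{l-j}}x^{i2^{-l-1}}\Big)^2,\qquad\|P_{jl}\|_2^2\le4^{l-j},\qquad\|P_{jl}\|_1^2=8^{l-j}.$$

Put $j_0=\max\mathcal A$.

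*Sufficiency.* Here $\mathcal B$ is finite and disjoint from $\mathcal A$. Take the vectors $v^s$ of Proposition 1 for the pair $(\{j_0\},\mathcal B)$. We still have $\operatorname{Var}Y_s\ge c$ for $s\ne\tau$.

By Corollary 1, the sequence $y=(\psi_{j_0}v^\tau)\mathbb 1_{k<\tau}$ satisfies $\|y\|_2^2\le C/T$. It has at most $T$ nonzero entries, so $\|y\|_1\le C$. For $j\in\mathcal A$ and $k<\tau$, we have $(\psi_jv^\tau)_k=(P_{jj_0}y)_k$. Young's inequality and (B.7) give

$$\operatorname{Var}Y_\tau\le C/T+C\sum_{j\in\mathcal A}s_j4^{-j}\min(2^{-j}/T,\,1).$$

This tends to zero by (4.1) and dominated convergence.

It remains to replace the contrast. Let $\zeta$ be a root of unity of order exactly $2^{-j_0-1}$. It is a zero of $\psi_{j_0}$, but of no filter of $\mathcal B$. For an integer $L$, put

$$f^k_t=\operatorname{Re}(\zeta^{t-k})\,\mathbb 1_{k\le t<k+L},\qquad W_k=\sum_tf^k_tX_t .$$

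The sequence $\psi_{j_0}f^k$ vanishes except near the two ends of the block, so its $\ell^1$ norm is bounded independently of $L$. By (B.7) and (4.1), the scales of $\mathcal A$ contribute at most a constant $C_1$, independent of $L$, to $\operatorname{Var}W_k$. The scales of $\mathcal B$ contribute nothing if $k<\tau-L-d$, and at least $cL-C$ if $k\ge\tau$.

Fix $L$ with $cL-C\ge C_1+2$, and define $D_s$ from $U_k=W_k^2-C_1-1$. Then $\mathrm E(D_s-D_\tau)\ge|s-\tau|-C$. Also $\|\Sigma\|_{\rm spec}\le\bar c\sum_{j\in\mathcal A\cup\mathcal B}s_j\mathcal L_j<\infty$. Lemma B.1 applies as before. The error probability of (3.2) is at most $C(\operatorname{Var}Y_\tau)^{1/2}$, which tends to zero uniformly.

*Necessity.* There is now $j_1\in\mathcal B$ with $j_1\le j_0$. Compare the breaks $\tau$ and $\tau+1$, with $w_{jk}^2=\underline c\,s_j$ at all active pairs. Let $q(v)$ denote either $v'\Sigma v$ or $v'\tilde\Sigma v$.

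Restricting $\mathcal A$ and $\mathcal B$ to the scales $j\ge j_1$ gives a finite pair with $\kappa\le0$. Hence $q$ is positive definite, and Proposition 2 gives $|(\psi_jv)_\tau|^2\le Cq(v)$ for $j\in\mathcal A\cup\mathcal B$ with $j\ge j_1$.

Moreover, $\|\psi_{j_1}v\|_2^2\le Cq(v)$. For locations after the break, this holds because $j_1\in\mathcal B$. For those before it, it follows from $\psi_{j_1}=P_{j_1j_0}\psi_{j_0}$. By (B.7), $|(\psi_jv)_\tau|^2\le C4^{-j}q(v)$ for $j<j_1$.

Viewing $\psi_{j\tau}$ as a vector of $\mathbb R^T$, we obtain $\psi_{j\tau}'\Sigma^{-1}\psi_{j\tau}\le C4^{-j}$ for all $j\in\mathcal A\cup\mathcal B$, and likewise for $\tilde\Sigma$. Since $\tilde\Sigma-\Sigma=\sum_{j\in\mathcal A\triangle\mathcal B}\pm\underline c\,s_j\psi_{j\tau}\psi_{j\tau}'$, the sum of the two Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\{(\Sigma^{-1}-\tilde\Sigma^{-1})(\tilde\Sigma-\Sigma)\}\le C\sum_{j\in\mathcal A\triangle\mathcal B}4^{-j}s_j\le C .$$

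Any two densities satisfy $\int\min(f,\tilde f)\ge\frac12\exp\{-\mathrm{KL}(f,\tilde f)\}$ [Tsybakov (2009), Lemma 2.6]. The sum of the two error probabilities is therefore bounded away from zero. $\square$

## REFERENCES

Bai, J. (2010). Common breaks in means and variances for panel data. *J. Econometrics* **157** 78–92.

Böttcher, A. and Silbermann, B. (1999). *Introduction to Large Truncated Toeplitz Matrices*. Springer, New York.

Casini, A. and Perron, P. (2021). Change-point analysis of time series with evolutionary spectra. arXiv:2106.02031.

Cho, H. and Fryzlewicz, P. (2012). Multiscale and multilevel technique for consistent segmentation of nonstationary time series. *Statist. Sinica* **22** 207–229.

Chong, T. T.-L. (2001). Structural change in AR(1) models. *Econometric Theory* **17** 87–155.

Daubechies, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

Davis, R. A. and Song, L. (2011). Unit roots in moving averages beyond first order. *Ann. Statist.* **39** 3062–3091.

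Duan, J., Bai, J. and Han, X. (2023). Quasi-maximum likelihood estimation of break point in high-dimensional factor models. *J. Econometrics* **233** 209–236.

Killick, R., Eckley, I. A. and Jonathan, P. (2013). A wavelet-based approach for detecting changes in second order structure within nonstationary time series. *Electron. J. Statist.* **7** 1167–1183.

Korkas, K. K. and Fryzlewicz, P. (2017). Multiple change-point detection for non-stationary time series using wild binary segmentation. *Statist. Sinica* **27** 287–311.

Nason, G. P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. *J. Roy. Statist. Soc. Ser. B* **62** 271–292.

Rozanov, Yu. A. (1967). *Stationary Random Processes*. Holden-Day, San Francisco.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Van Bellegem, S. and von Sachs, R. (2008). Locally adaptive estimation of evolutionary wavelet spectra. *Ann. Statist.* **36** 1879–1924.

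Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.
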